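# Two-Sided Reductions for Multiclass Calibration Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ávila Pires and Szepesvári (2016) gave sufficient conditions for the calibration function of a multiclass surrogate loss to be at least that of its binary version. We replace their one-sided reduction by a two-sided one, which determines the best calibration function up to absolute constants in its value and its argument. We then use it to settle cases that they left open.

For the loss of Weston and Watkins with a differentiable transformation function $\varphi$, we show that a calibration function independent of the number $K$ of classes exists if and only if $\varphi'$ is positive and $\ln\varphi'$ is uniformly continuous. With the logistic or the exponential transformation, the best calibration function is exactly the binary one for every $K$. With the squared hinge it has order $\varepsilon^2/K$. For the loss of Lee, Lin and Wahba we give matching upper and lower bounds for every $K$. We disprove the conjecture of Ávila Pires and Szepesvári on this loss, prove it when $1/\varphi'$ is convex, and solve the hinge case exactly. For decoupled losses we give a necessary and sufficient condition for the reduction.

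## 1 Introduction

A classifier is usually trained by minimizing a convex surrogate loss, although it is judged by its probability of error. A *calibration function* (Steinwart, 2007) turns a bound on the excess surrogate risk into a bound on the excess probability of error. For binary margin losses, Bartlett et al. (2006) found the best such function. With $K$ classes there are many competing surrogates, and one would like to know for each of them how much is lost as $K$ grows.

Ávila Pires and Szepesvári (2016), henceforth APS, showed that nothing is lost when the surrogate satisfies four conditions. Their result says nothing when a condition fails or cannot be checked, and this left three problems open. The loss of Weston and Watkins (1998) was not covered. For the loss of Lee et al. (2004), one condition was only conjectured. For the decoupled losses of Zhang (2004), a technical condition excluded several parameter ranges.

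Our goal is a reduction that is necessary as well as sufficient. We show that the best calibration function is governed, from above and from below, by how much more an *optimal* score charges for a less likely class than for the most likely one. Optimal scores satisfy first-order conditions, so this quantity can be estimated even when the optimal surrogate risk has no closed form.

Our main results are Theorems 5.3 and 5.5 for the loss of Weston and Watkins, and Theorems 5.7 and 5.8 for the loss of Lee et al. They treat general transformation functions and track the dependence on $K$. They also show that some previously stated bounds are too optimistic.

Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 presents the reduction, and Section 5 applies it to the three families of losses. Section 6 discusses what remains open. The reduction is proved in Appendix A.

## 2 Preliminaries

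**Problem definition.** The classes are $1,\dots,K$. We write $\Delta$ for the set of distributions on them and $\Delta^\circ$ for those with positive entries. A score $s\in\mathcal S\subset\mathbb R^K$ predicts a class with largest coordinate, with ties resolved in the worst possible way. For a surrogate loss $L(s,y)$ and $p\in\Delta$, let
$$R(s,p)=\sum_k p_kL(s,k),\qquad V(p)=\inf_{s\in\mathcal S}R(s,p),\qquad E(s,p)=R(s,p)-V(p).$$
The function $V$ is concave, so $E(s,\cdot)$ is convex.

**Surrogate losses.** The reduction applies to losses with the following properties.

**Assumption 1.**

- (a) $\mathcal S$ and each $L(\cdot,y)$ are convex. For each permutation matrix $P$, we have $P\mathcal S=\mathcal S$ and $R(Ps,Pp)=R(s,p)$.
- (b) If $s_i\ge s_j$, then $L(s,i)\le L(s,j)$.
- (c) $V$ is finite on $\Delta$, and the infimum defining it is attained for $p\in\Delta^\circ$.

We study three families, where $\mathcal S_0=\{s:\sum_ks_k=0\}$ and $I$ is an interval.

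| Loss | $\mathcal S$ | Proponent |
|---|---|---|
| $L^{\rm WW}(s,y)=\sum_{k\ne y}\varphi(s_k-s_y)$ | $\mathbb R^K$ | Weston and Watkins (1998) |
| $L^{\rm LLW}(s,y)=\sum_{k\ne y}\varphi(s_k)$ | $\mathcal S_0$ | Lee et al. (2004) |
| $L^{\rm Zhang}(s,y)=\psi(s_y)+\sum_k\varphi(s_k)$ | $I^K$ | Zhang (2004) |

For the first two families we make the following assumption, except in Proposition 5.9.

**Assumption 2.** The function $\varphi:\mathbb R\to\mathbb R$ is convex, differentiable, non-decreasing and bounded below, and $\varphi'(0)>0$.

We then put $g=\varphi'/\varphi'(0)$. This function is continuous and non-decreasing, with $g(0)=1$ and $g(-\infty)=0$.

Assumption 2 implies Assumption 1 for both families. Parts (a) and (b) follow from the definitions. For (c), note that $R(\cdot,p)$ is coercive on $\mathcal S_0$ when $p\in\Delta^\circ$, and that $L^{\rm WW}$ is unchanged when a constant is added to all scores.

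**Bound conversion.** For $\varepsilon\in(0,1)$, the *maximum calibration function* is
$$\delta_K(\varepsilon)=\inf\Big\{E(s,p):\ s_j=\max_ks_k\ \text{ and }\ \max_kp_k-p_j\ge\varepsilon\ \text{ for some }j\Big\}.$$
APS denote it by $\delta_{\max}$. We also write $\delta_\infty=\inf_K\delta_K$.

Let $\zeta\le\delta_K$ be convex and continuous on $[0,1]$, with $\zeta(0)=0$. By Jensen's inequality, $\zeta$ of the excess probability of error is at most the excess surrogate risk (Zhang, 2004; Steinwart, 2007). Conversely, problems with a single input point show that upper bounds on $\delta_K$ limit every such conversion.

Finally, for $K=2$ and $p^\varepsilon=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$, let
$$\delta_{\rm binary}(\varepsilon)=V(p^0)-V(p^\varepsilon).$$
This function is convex and non-decreasing on $[0,1]$, and it vanishes at zero.

## 3 Existing calibration functions

### 3.1 The reduction to binary classification

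The main result of APS (their Lemma 4.1) is that their Conditions 1–4 imply
$$\delta_K(\varepsilon)\ge\delta_{\rm binary}(\varepsilon).\tag{3.1}$$
They deduce (3.1) for multiclass logistic regression, and for $L^{\rm Zhang}$ under their Condition 8.

Their treatment of $L^{\rm LLW}$ builds on Ávila Pires et al. (2013) and uses
$$D_{a,b}(\theta)=(a+b)\varphi(\theta)-\inf_t\{a\varphi(\theta+t)+b\varphi(\theta-t)\},\qquad a,b\in[0,1].$$
They state (3.1) for this loss under their Condition 7, which requires
$$\inf_{\theta\ge0}D_{a,b}(\theta)=D_{a,b}(0)\quad\text{for all }a,b.\tag{3.2}$$
They conjecture that differentiability of $\varphi$ implies (3.2), and they leave the logistic transformation undecided.

### 3.2 Other results for multiclass losses

Zhang (2004), Tewari and Bartlett (2007) and Wang and Scott (2023, 2024) give qualitative conditions for calibration of $L^{\rm WW}$ and its relatives. Nowak-Vila et al. (2019) express calibration functions through Bregman divergences, for losses with an invertible link to the class probabilities. We do not need such a link.

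The closest quantitative results concern $\mathcal H$-consistency bounds, which include bound conversion as a special case.

- For $L^{\rm WW}$, Awasthi et al. (2022) state the calibration functions $\varepsilon^2/2$ for the exponential and $\varepsilon^2$ for the squared hinge. Mohri and Zhong (2026) state a linear one for smooth transformations that are affine near zero.
- For $L^{\rm LLW}$, Mao et al. (2023) give a variational bound and evaluate it for the hinge, squared hinge, squared and exponential transformations.
- Mao et al. (2024) prove quadratic growth near zero for smooth losses in the comp-sum and $L^{\rm LLW}$ families, under curvature assumptions.

We know of no earlier quantitative bound for $L^{\rm WW}$ with general $\varphi$, and of no characterization of its dependence on $K$.

## 4 A two-sided reduction

The conditions of APS concern scores that make a wrong prediction. We look at optimal scores instead.

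**Definition 4.1.** For $\tau\in(0,1)$, a *$\tau$-witness* is a tuple $(p,s,i,j)$ such that $p\in\Delta^\circ$, the score $s$ minimizes $R(\cdot,p)$, and
$$p_i=\max_kp_k,\qquad s_i=\max_ks_k,\qquad p_i-p_j\ge\tau.$$
Its *price* is $L(s,j)-L(s,i)$. Let $\lambda_K(\tau)$ be the infimum of the prices of all $\tau$-witnesses.

Under Assumption 1, witnesses exist by Lemma A.1. Thus $\lambda_K$ is finite, non-negative and non-decreasing.

**Theorem 4.2.** Under Assumption 1, for all $\varepsilon\in(0,1)$,
$$\frac\varepsilon4\,\lambda_K\Big(\frac\varepsilon2\Big)\ \le\ \frac12\int_0^\varepsilon\lambda_K(\tau)\,d\tau\ \le\ \delta_K(\varepsilon)\ \le\ \varepsilon\,\lambda_K(\varepsilon).$$
For $K=2$ we have $\frac12\int_0^\varepsilon\lambda_2=\delta_2(\varepsilon)=\delta_{\rm binary}(\varepsilon)$.

In particular, $\lambda_K\ge\lambda_2$ implies (3.1). Conversely, (3.1) implies $\lambda_K(\tau)\ge\frac14\lambda_2(\tau/2)$. A single condition is therefore sufficient for the reduction and, up to constants, necessary.

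As an illustration, consider logistic regression. Its optimal scores satisfy $L(s,k)=-\ln p_k$. A $\tau$-witness has price $\ln(p_i/p_j)\ge\ln\frac{1+\tau}{1-\tau}=\lambda_2(\tau)$, which recovers the theorem of APS for this loss.

## 5 Case studies

### 5.1 The loss of Weston and Watkins (1998)

We begin with three observations. First,
$$\delta_{K+1}\le\delta_K.\tag{5.1}$$
To see this, subtract a constant so that $\inf\varphi=0$. Adding a class of probability zero cannot decrease $V$, and $R((s,-T),(p,0))\to R(s,p)$ as $T\to\infty$.

Second, given $p$ and $s$, let
$$A(x)=\sum_kp_k\,g(x-s_k),\qquad B(x)=\sum_kg(s_k-x).$$
Differentiating, as in Zhang (2004), shows that $s$ is optimal for $p$ if and only if
$$p_kB(s_k)=A(s_k)\quad\text{for all }k.\tag{5.2}$$
Here $A$ is non-decreasing, $B$ is non-increasing, and $B(x)\ge1$ for $x\le\max_ks_k$. Hence (5.2) makes $p_k$ a non-decreasing function of $s_k$.

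Third,
$$L(s,j)-L(s,i)=\varphi'(0)\int_{s_j}^{s_i}B(x)\,dx.\tag{5.3}$$

The answer depends on how quickly $g$ can grow in relative terms. For $\tau\in(0,1]$, call a pair $(x,d)\in\mathbb R\times(0,\infty)$ *$\tau$-steep* if
$$g(x+d)-g(x)>\tau\Big(g(x)+\frac1K\Big).$$
Let $\rho_K(\tau)$ be the infimum of $d$ over all $\tau$-steep pairs. Let $\rho_K^*(\tau)$ be the infimum over those that also satisfy $g(-x)\ge1/K$, which is automatic when $x\le0$. We allow $K=\infty$, with $1/K=0$, so that $\rho^*_\infty=\rho_\infty$.

**Lemma 5.1.** For all $\tau\in(0,1)$, we have $\lambda_K(\tau)\ge\varphi'(0)\rho_K(\tau/4)$.

*Proof.* Take a $\tau$-witness, and shift its scores so that $s_j=0$ and $s_i=d$. By (5.3), its price is at least $\varphi'(0)d$.

Put $t=\tau/4$ and suppose that $d<\rho_K(t)$. Then $g(x+d)-g(x)\le t(g(x)+1/K)$ for every $x$. We have $B(d)\ge1$ and $A(d)=p_iB(d)\ge1/K$. Summing over the classes gives
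$$B(0)-B(d)\le t\big(B(d)+1\big)\le2tB(d),$$
$$A(d)-A(0)\le t\big(A(0)+1/K\big)\le2tA(d).$$
By (5.2),
$$\frac{p_j}{p_i}=\frac{A(0)}{A(d)}\cdot\frac{B(d)}{B(0)}\ge\frac{1-2t}{1+2t}>1-\tau.$$
This contradicts $p_i-p_j\ge\tau$. ∎

For the converse, we place many unlikely classes at a common score. Their number amplifies a steep stretch of $g$, even where $g$ itself is small.

**Lemma 5.2.** Let $3\le K<\infty$, $\tau\in(0,1]$ and $d>0$. Suppose that at least one of the following holds:

- (a) $g(d)-g(-d)\ge\tau/2$;
- (b) some pair $(x,d)$ is $\tau$-steep and has $g(-x)\ge1/K$.

Then there is a $(\tau/100)$-witness with at most $K$ classes and price at most $4\varphi'(0)d$.

*Proof.* Suppose (a) holds. Choose $d'\in(0,d]$ with $g(d')-g(-d')=\tau/2$. Then $\frac12\le g(-d')\le1\le g(d')\le\frac32$. The score $(d',0)$ is optimal for the binary distribution $p\propto(g(d'),g(-d'))$. We have $p_1-p_2\ge\tau/5$, and the price is at most $\frac52\varphi'(0)d$.

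Now suppose that (b) holds and (a) fails. Then $\frac12<g(-d)\le g(d)<\frac32$. If $-d<x<0$, steepness gives $g(d)>(1+\tau)g(-d)$. This yields $g(d)-g(-d)>\tau/(1+\tau)$, which implies (a). So either $x\le-d$, and we set $a=-x-d$, or $x\ge0$, and we set $a=x$. In both cases $a\ge0$ and $0<g(-a)\le1$.

Let $n$ be the largest integer in $[1,K-2]$ with $ng(-a)\le1$, and put
$$b_1=ng(-a-d),\qquad b_2=ng(-a),\qquad\pi=\frac{g(a+d)}{g(a+d)+g(a)}\ge\frac12.$$
Then $b_1\le b_2\le1$. By maximality of $n$, either $n=K-2\ge K/3$ or $b_2>1/2$.

With $n+2$ classes, take $s=(d,0,-a,\dots,-a)$ and $p\propto(m_1,m_2,m_3/n,\dots,m_3/n)$, where
$$m_1=g(d)+\pi b_2,\qquad m_2=g(-d)+(1-\pi)b_1,\qquad m_3=\frac{m_1b_1+m_2b_2}{g(a+d)+g(a)}.$$
All three numbers are positive. For the last $n$ classes, (5.2) is the definition of $m_3$. For the first two classes it reads
$$m_1\big(g(-d)+b_1\big)=m_2g(d)+m_3g(a+d),$$
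$$m_2\big(g(d)+b_2\big)=m_1g(-d)+m_3g(a).$$
Both sides of the first equation equal $m_1(m_2+\pi b_1)$. Both sides of the second equal $m_2(m_1+(1-\pi)b_2)$. Thus $s$ is optimal for $p$, and class 1 is most probable.

To bound $p_1-p_2$, we use
$$m_1-m_2\ge\tfrac12(b_2-b_1)+\big(\pi-\tfrac12\big)b_2,$$
where both terms are non-negative.

- If $x\le-d$, steepness gives $b_2-b_1>\tau(b_1+n/K)$. When $n=K-2$, this gives $b_2-b_1>\tau/3$. When $b_2>1/2$, it gives $b_2-b_1>\frac\tau{1+\tau}b_2>\tau/4$.
- If $x\ge0$, steepness gives $\pi-\frac12>\frac{\tau}{2(2+\tau)}\ge\tau/6$. Also $b_2\ge1/3$, because $g(-a)\ge1/K$.

In either case $m_1-m_2\ge\tau/18$. Moreover $m_1+m_2\le7/2$ and $m_3\le(m_1+m_2)/2$, so
$$p_1-p_2\ge\frac4{21}\cdot\frac\tau{18}>\frac\tau{100}.$$
Finally, $B\le g(d)+1+b_2\le7/2$ on $[0,d]$, and (5.3) bounds the price. ∎

The two lemmas combine as follows.

**Theorem 5.3.** Consider $L^{\rm WW}$ under Assumption 2. For $3\le K\le\infty$ and $0<\varepsilon\le1/100$,
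$$\frac14\,\varepsilon\,\rho_K\Big(\frac\varepsilon8\Big)\ \le\ \frac{\delta_K(\varepsilon)}{\varphi'(0)}\ \le\ 4\,\varepsilon\,\rho^*_K(100\,\varepsilon).$$
If $K=\infty$, or if $\ln\varphi'$ is concave on $[0,\infty)$, the upper bound holds with $\rho_K$ in place of $\rho_K^*$.

*Proof.* For finite $K$, combine Theorem 4.2 with Lemma 5.1, Lemma 5.2 and (5.1).

Suppose $\ln g$ is concave on $[0,\infty)$. A $\tau$-steep pair with $x\le0$ satisfies (b) of Lemma 5.2. One with $x>0$ gives $g(d)\ge g(x+d)/g(x)>1+\tau$, so (a) holds. Thus the lemma applies to every steep pair.

For $K=\infty$, the lower bound follows from $\rho_K\ge\rho_\infty$. For the upper bound, suppose first that $g>0$ everywhere. A pair that is steep for $K=\infty$ then satisfies (b) for all large finite $K$. Otherwise $g$ has a largest zero $x_0<0$. For every $d>0$, the pair $(x_0,d)$ satisfies (b) for all large $K$. In this case both $\delta_\infty(\varepsilon)$ and $\rho_\infty$ vanish. ∎

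**Corollary 5.4.** Consider $L^{\rm WW}$ under Assumption 2.

1. $\delta_\infty(\varepsilon)>0$ for all $\varepsilon$ if and only if $\varphi'>0$ and $\ln\varphi'$ is uniformly continuous on $\mathbb R$.
2. $\delta_\infty(\varepsilon)\ge c\varepsilon^2$ for some $c>0$ and all $\varepsilon$ if and only if $\varphi'>0$ and $\ln\varphi'$ is Lipschitz on $\mathbb R$.
3. Let $\varphi(t)=(1+t)_+^\nu$ with $\nu>1$. For $K\ge3$ and $\varepsilon\le1/100$, up to factors depending only on $\nu$,
$$\delta_K(\varepsilon)\asymp\varepsilon^{\max\{2,\ \nu/(\nu-1)\}}\,K^{-1/(\nu-1)}.$$

*Proof.* Since $\delta_\infty$ is non-decreasing, only small $\varepsilon$ matter. The condition in part 1 says exactly that $\rho_\infty(\tau)>0$ for all $\tau$.

For part 2, if $\ln g$ is $\kappa$-Lipschitz, then $\rho_\infty(\tau)\ge\ln(1+\tau)/\kappa$. Conversely, suppose $\rho_\infty(\tau)\ge c'\tau$ on $(0,1]$. Then $g>0$, and taking $\tau=2d/c'$ gives $\ln g(x+d)-\ln g(x)\le2d/c'$ for all $x$ and all $d\le c'/2$. So $\ln g$ is Lipschitz.

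For part 3, let $\beta=\nu-1$. Then $g(t)=(1+t)_+^\beta$ is log-concave on $[0,\infty)$. Only $x\ge-1$ matters in the definition of $\rho_K$, and the substitution $y=Kg(x)$ gives
$$\rho_K(\tau)=K^{-1/\beta}\inf_{y\ge0}\Big\{\big(y+\tau(1+y)\big)^{1/\beta}-y^{1/\beta}\Big\}.$$
If $\beta\le1$, superadditivity of $z\mapsto z^{1/\beta}$ shows that the infimum is $\tau^{1/\beta}$. If $\beta\ge1$, concavity shows that the expression in braces is at least
$$\frac\tau\beta(1+y)\big(2(1+y)\big)^{1/\beta-1}\ge\frac\tau{2\beta},$$
and that it is at most $2\tau/\beta$ at $y=1$. ∎

The squared hinge thus has order $\varepsilon^2/K$, whereas $\delta_{\rm binary}(\varepsilon)=\varepsilon^2$. In particular, the bound $\varepsilon^2$ of Awasthi et al. (2022) cannot hold in general.

It fails already for $K=3$. By (5.2), the score $(0.1,0,-0.9)$ is optimal for $p=(449,351,9)/809$, and its risk is $860.4/809$. The score $(0,0,-1)$ has risk $872/809$. Hence
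$$\delta_3(98/809)\le11.6/809<(98/809)^2.$$

Theorem 5.3 also rules out the linear bound mentioned in Section 3.2 whenever $K\ge3$ and Assumption 2 holds. Choose $T$ with $g(-T)\le1/2$, and cut $[-T,0]$ into $M$ equal pieces. On one piece $g$ grows by at least $1/(2M)$. So $\rho_K^*(1/(3M))\le T/M$, and $\delta_K(\varepsilon)=O(\varepsilon^2)$.

We conclude with a condition under which not even a constant is lost.

**Theorem 5.5.** Consider $L^{\rm WW}$ under Assumption 2. Suppose that for every $d>0$ there is $w\in[0,1]$ such that, for all $x\in\mathbb R$,
$$(1-w)\,g(-d)\,g(x+d)\le w\,g(d)\,g(x),\tag{5.4}$$
$$w\,g(x+d)-(1-w)\,g(x)\le\tfrac12\big(g(d)-g(-d)\big).\tag{5.5}$$
Then $\delta_K=\delta_{\rm binary}$ for every $K$. In particular,
$$\delta_K(\varepsilon)=\begin{cases}\frac{1+\varepsilon}2\ln(1+\varepsilon)+\frac{1-\varepsilon}2\ln(1-\varepsilon)&\text{if }\varphi(t)=\ln(1+e^t),\\[2pt]1-\sqrt{1-\varepsilon^2}&\text{if }\varphi(t)=e^t.\end{cases}$$

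*Proof.* By (5.1) and Theorem 4.2, it suffices to show that $\lambda_K\ge\lambda_2$. Take a $\tau$-witness with $s_j=0$ and $s_i=d$. By (5.2), $d>0$. Let $J=p_ig(-d)-p_jg(d)$. Equation (5.2) at $i$ and at $j$ gives, respectively,
$$J=\sum_{k\ne i,j}\big[p_kg(d-s_k)-p_ig(s_k-d)\big],\qquad J=\sum_{k\ne i,j}\big[p_jg(s_k)-p_kg(-s_k)\big].$$
We claim that
$$2J\le(1-p_i-p_j)\big(g(d)-g(-d)\big).$$
This is clear if $J\le0$. If $J>0$, then $g(-d)>0$ and $p_i>p_jg(d)/g(-d)$. So (5.4) with $x=s_k-d$ gives
$$(1-w)p_jg(s_k)\le wp_ig(s_k-d).$$
Adding the two expressions for $J$ with weights $w$ and $1-w$, we obtain
$$J\le\sum_{k\ne i,j}p_k\big[wg(d-s_k)-(1-w)g(-s_k)\big].$$
The claim follows from (5.5).

On the other hand,
$$2J=(p_i-p_j)\big(g(d)+g(-d)\big)-(p_i+p_j)\big(g(d)-g(-d)\big).$$
Together with the claim, this gives
$$\tau\le p_i-p_j\le\eta(d),\qquad\text{where }\eta(d)=\frac{g(d)-g(-d)}{g(d)+g(-d)}.$$
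Choose $d'\in(0,d]$ with $\eta(d')=\tau$. The binary score $(d',0)$ is optimal for $p^\tau$. Therefore
$$\lambda_2(\tau)\le\varphi(d')-\varphi(-d')\le\varphi(d)-\varphi(-d)\le L(s,j)-L(s,i),$$
where the last step keeps only the terms $i$ and $j$ of $B$ in (5.3).

For the logistic transformation, take $w=1/2$. Then (5.4) holds because $g(x+d)/g(x)\le e^d=g(d)/g(-d)$. Since $g'$ is even and decreases on $[0,\infty)$, we have $g(x+d)-g(x)\le g(d/2)-g(-d/2)$, which gives (5.5).

For the exponential, take $w=1/(1+e^d)$. Then (5.4) is an equality and the left side of (5.5) is zero. The displayed formulas are the known binary ones (Bartlett et al., 2006; Steinwart, 2007). ∎

### 5.2 The loss of Lee et al. (2004)

A score $s\in\mathcal S_0$ is optimal for $p\in\Delta^\circ$ if and only if $(1-p_k)g(s_k)$ does not depend on $k$. The common value is positive because $\max_ks_k\ge0$.

Let $h=1/g\in(0,\infty]$. Solving for $p$ gives $1-p_k=(K-1)h(s_k)/\sum_lh(s_l)$. So $s$ is optimal for some $p\in\Delta^\circ$ exactly when
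$$(K-1)\max_kh(s_k)<\sum_kh(s_k)<\infty.\tag{5.6}$$
A class $i$ with the largest score is then most probable. For every $k\ne i$,
$$p_i-p_k=(1-p_k)\Big(1-\frac{g(s_k)}{g(s_i)}\Big),\qquad\frac12\le1-p_k\le1.\tag{5.7}$$
The price of a witness is $\varphi(s_i)-\varphi(s_j)$.

The two half-lines play different roles here. For $K\ge3$ and $\tau\in(0,1/3]$, let
$$r^-(\tau)=\min\{z>0:g(-z)\le1-\tau\},$$
$$r^+_K(\tau)=\inf\Big\{u-v:\ 0\le v<u,\ \ g(v)\le(1-\tau)g(u),\ \ h\Big(-\frac{u+v}{K-2}\Big)<h(u)+h(v)\Big\},$$
with $\inf\emptyset=\infty$. Put
$$\sigma_K(\tau)=\min\big\{r_K^+(\tau),\ \max\{1,K\tau\}\,r^-(\tau)\big\}.$$

**Lemma 5.6.** Let $K\ge3$. For $t\in(0,1/4)$ and $\tau\in(0,1/3]$,
$$\lambda_K(4t)\ge\tfrac34\varphi'(0)\,\sigma_K(t),\qquad\lambda_K(\tau/2)\le3\varphi'(0)\,\sigma_K(\tau).$$

*Proof.* By scaling we may assume that $\varphi'(0)=1$. For the first inequality, take a $4t$-witness and put $u=s_i\ge0$ and $v=s_j$. By (5.7), $g(v)\le(1-4t)g(u)$. There are three cases.

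*Case 1: $v\ge0$.* Some $k\ne i,j$ has $s_k\le-(u+v)/(K-2)$. Since $1-p_k<1<(1-p_i)+(1-p_j)$, we have $h(s_k)<h(u)+h(v)$. So $(u,v)$ is feasible for $r_K^+(t)$, and the price is at least $u-v\ge r_K^+(t)$.

*Case 2: $v<0$ and $(1-t)g(u)\ge1$.* Choose $u'\in(0,u]$ with $h(u')=1-t$. The price is at least $u'$. If $(u',0)$ is feasible for $r^+_K(t)$, we are done. Otherwise
$$h\big(-u'/(K-2)\big)\ge2-t\ge1/(1-t).$$
It follows that $u'\ge(K-2)r^-(t)\ge\max\{1,Kt\}r^-(t)$.

*Case 3: $v<0$ and $(1-t)g(u)<1$.* Call a class $k$ low if $p_k\le p_i-2t$. Class $j$ is low. By (5.7), a low class has $g(s_k)<(1-2t)/(1-t)\le1-t$, and hence $s_k\le-r^-(t)$.

Every other class has probability greater than $2t$. So the number $n$ of other classes is at most $\min\{K,1/t\}$. Since the scores sum to zero, $nu\ge(K-n)r^-(t)$, which gives
$$u+r^-(t)\ge\frac Kn\,r^-(t)\ge\max\{1,Kt\}\,r^-(t).$$
As $g\ge3/4$ on $[-r^-(t),u]\subset[v,u]$, the first inequality follows.

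For the second inequality we construct two witnesses. First let $(u,v)$ be feasible for $r_K^+(\tau)$. Decrease $u$ until $g(v)=(1-\tau)g(u)$, which preserves feasibility. With $w=-(u+v)/(K-2)$, the score $(u,v,w,\dots,w)$ satisfies (5.6). By (5.7), it gives a $(\tau/2)$-witness. From $1\le h(w)<2h(v)$ we get $g(v)<2$ and $g(u)<3$. So the price is at most $3(u-v)$.

Next let $n=\min\{K-1,\lceil1/\tau\rceil-1\}$. By continuity there is $z\in(0,r^-(\tau)]$ such that $u=(K-n)z/n$ satisfies $g(-z)=(1-\tau)g(u)$. Give the score $u$ to $n$ classes and $-z$ to the rest. Condition (5.6) becomes $n\tau<1$, which holds, so we again have a $(\tau/2)$-witness. Here $g(u)\le3/2$ and $K/n\le\frac32\max\{1,K\tau\}$. The price is therefore at most
$$\tfrac32(u+z)=\tfrac32\,\frac{Kz}n\le\tfrac94\max\{1,K\tau\}\,r^-(\tau).\qquad∎$$

**Theorem 5.7.** Consider $L^{\rm LLW}$ under Assumption 2. For every finite $K\ge3$ and $0<\varepsilon\le1/6$,
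$$\frac3{16}\,\varepsilon\,\sigma_K\Big(\frac\varepsilon8\Big)\ \le\ \frac{\delta_K(\varepsilon)}{\varphi'(0)}\ \le\ 3\,\varepsilon\,\sigma_K(2\varepsilon).$$

*Proof.* Combine Theorem 4.2 with Lemma 5.6. ∎

We can now settle the conjecture of APS. Part 1 below uses the argument of Ávila Pires et al. (2013), and we include it to fix the constant. The example in part 3 is a differentiable relative of the kinked examples of Tewari and Bartlett (2007) and APS.

**Theorem 5.8.** Consider $L^{\rm LLW}$ under Assumption 2.

1. Condition (3.2) implies $\delta_K(\varepsilon)\ge2\delta_{\rm binary}(\varepsilon/2)$ for all $K$.
2. Condition (3.2) holds whenever $1/\varphi'$ is convex on $\{\varphi'>0\}$. This includes every log-concave $\varphi'$, and in particular the logistic transformation.
3. Let $\varphi(t)=e^t+\frac23(t-\frac1{10})_+^{3/2}$. For all small $\varepsilon$ and all $K\ge3$,
$$\delta_{\rm binary}(\varepsilon)=1-\sqrt{1-\varepsilon^2},\qquad\delta_K(\varepsilon)\le48\varepsilon^3.$$
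Hence differentiability does not imply (3.2), and the conjecture is false.

*Proof.* *Part 1.* Let $s_j=\max_ks_k$ and $p_i=\max_kp_k\ge p_j+\varepsilon$. Exchanging $s_i$ with the largest coordinate outside $j$ does not increase the risk. So we may assume that $s_j\ge s_i$ are the two largest coordinates. Then $\theta=(s_i+s_j)/2\ge0$.

Put $a=1-p_i$ and $b=1-p_j$. Monotonicity and convexity of $\varphi$ give $a\varphi(s_i)+b\varphi(s_j)\ge(a+b)\varphi(\theta)$. Now compare $s$ with the scores obtained by replacing $(s_i,s_j)$ by $(\theta+t,\theta-t)$. This gives
$$E(s,p)\ge D_{a,b}(\theta)\ge D_{a,b}(0)=(a+b)\,\delta_{\rm binary}\Big(\frac{b-a}{a+b}\Big)\ge2\delta_{\rm binary}\Big(\frac\varepsilon2\Big).$$
The last step uses $a+b\le2$, $b-a\ge\varepsilon$, and convexity of $\delta_{\rm binary}$.

*Part 2.* If $ab=0$, then $D_{a,b}=(a+b)(\varphi-\inf\varphi)$ is non-decreasing. Otherwise let $W(\theta)$ be the infimum in the definition of $D_{a,b}$. It is convex in $\theta$, and it is attained at some $t$ with
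$$a\varphi'(\theta+t)=b\varphi'(\theta-t)=:\mu.$$
For $\theta\ge0$ we have $\mu>0$, since one of $\theta\pm t$ is non-negative. Keeping $t$ fixed gives a differentiable upper bound on $W$ that is tight at $\theta$. Hence $W'(\theta)$ exists and equals $2\mu$. By convexity of $1/\varphi'$,
$$a+b=\frac\mu{\varphi'(\theta+t)}+\frac\mu{\varphi'(\theta-t)}\ge\frac{2\mu}{\varphi'(\theta)}.$$
So $D_{a,b}'(\theta)\ge0$, which proves (3.2). For the logistic transformation, $1/\varphi'(t)=1+e^{-t}$ is convex.

*Part 3.* For small $\varepsilon$, the binary minimizer for the exponential lies in $(-\frac1{10},\frac1{10})$, where $\varphi(t)=e^t$. This gives the formula for $\delta_{\rm binary}$.

Now take $v=\frac1{10}$ and $u=v+4\tau^2$. Then $g(u)\ge g(v)+2\tau$. Since $g(v)<4/3$, we get $g(v)\le(1-\tau)g(u)$ for $\tau\le1/3$. The last constraint in $r_K^+(\tau)$ holds for all small $\tau$, uniformly in $K\ge3$, because $e^{1/5}<2e^{-1/10}$. Thus $\sigma_K(\tau)\le4\tau^2$, and Theorem 5.7 gives $\delta_K(\varepsilon)\le48\varepsilon^3$. By part 1, (3.2) fails. ∎

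The factors of two in part 1 are needed, so the statement (3.1) of APS for this loss requires correction. For $\varphi(t)=e^t$, the AM–GM inequality gives $V(p)=K\prod_k(1-p_k)^{1/K}$. Take $s=0$ and $p=(\frac1K+\frac\varepsilon2,\frac1K-\frac\varepsilon2,\frac1K,\dots,\frac1K)$. Then
$$\delta_K(\varepsilon)\le\frac K{4(K-1)}\,\varepsilon^2+O(\varepsilon^4).$$
For $K\ge3$ and small $\varepsilon$, this is below $\delta_{\rm binary}(\varepsilon)\sim\varepsilon^2/2$. As $K$ grows, its leading coefficient approaches that of $2\delta_{\rm binary}(\varepsilon/2)$. The same factors appear in the bounds of Mao et al. (2023).

Theorem 5.7 shows that $\delta_K$ can *grow* with $K$ when $\varphi$ is affine on $[0,\infty)$. For the hinge, which is not differentiable, we can compute this effect exactly.

**Proposition 5.9.** For $L^{\rm LLW}$ with $\varphi(t)=(1+t)_+$,
$$\delta_K(\varepsilon)=K\min_{m\in\{2,\dots,K\}}\max\Big\{\frac\varepsilon m,\ \varepsilon-\frac1m\Big\}\ \ge\ \max\Big\{\varepsilon,\ \frac{K\varepsilon^2}{1+\varepsilon}\Big\}.$$

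*Proof.* For $s\in\mathcal S_0$, the numbers $(1+s_k)_+$ sum to at least $K$. Normalize them to a vector $z\in\Delta$. Then $R(s,p)\ge K(1-p^\top z)$, with equality for the score with coordinates $Kz_k-1$. Hence $V(p)=K(1-\max_kp_k)$. Moreover, $\delta_K(\varepsilon)/K$ is the infimum of $\max_kp_k-p^\top z$ subject to $z_j=\max_kz_k$ and $\max_kp_k-p_j\ge\varepsilon$.

Every such $z$ is a mixture of uniform distributions on sets containing $j$. So we may take $z$ uniform on a set $T\ni j$ of size $m$. The objective is then at least $\varepsilon/m$ and at least $\varepsilon-1/m$. The resulting bound for $m=1$ exceeds that for $m=2$.

For $m\ge2$ the bound is attained. If $(m-1)\varepsilon\le1$, put mass $p_j=(1-(m-1)\varepsilon)/m$ on $j$ and mass $p_j+\varepsilon$ on each other element of $T$. Otherwise take $p$ supported on $T\setminus\{j\}$ with largest entry $\varepsilon$.

For the final inequality, use $m\le K$, and also average the two terms of the maximum with weights $1/(1+\varepsilon)$ and $\varepsilon/(1+\varepsilon)$. ∎

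APS ask about the effect of dividing this loss by $K$, which turns their calibration function into $\varepsilon/K$. By Proposition 5.9, the rescaled loss has the convex calibration function $\varepsilon^2/(1+\varepsilon)$ for every $K$.

### 5.3 The decoupled background discrimination loss

Consider $L^{\rm Zhang}$ convex, with $\psi$ non-increasing. Assume that $U(x)=\inf_{t\in I}\{x\psi(t)+\varphi(t)\}$ is finite on $[0,1]$. Then $U$ is concave and $V(p)=\sum_kU(p_k)$. Put
$$H(m,\varepsilon)=2U(m)-U(m+\varepsilon/2)-U(m-\varepsilon/2),$$
so that $\delta_{\rm binary}(\varepsilon)=H(1/2,\varepsilon)$. The lower bound below is essentially the argument of Zhang (2004). We add that it is attained.

**Proposition 5.10.** We have $\delta_K(\varepsilon)\ge\inf_{\varepsilon/2\le m\le1/2}H(m,\varepsilon)$, with equality when $K\ge2/\varepsilon$. Hence (3.1) holds at $\varepsilon$ for all $K$ if and only if $m=1/2$ minimizes $H(m,\varepsilon)$ on this interval.

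*Proof.* Let $s_j=\max_ks_k$ and $p_i-p_j\ge\varepsilon$, and put $m=(p_i+p_j)/2$. The quantity $E(s,p)$ is the sum of the non-negative terms $p_k\psi(s_k)+\varphi(s_k)-U(p_k)$. Keeping the terms $i$ and $j$, and using $\psi(s_j)\le\psi(s_i)$, we get
$$E(s,p)\ge H(m,p_i-p_j)\ge H(m,\varepsilon).$$

Conversely, let $K\ge2/\varepsilon$ and $m\in[\varepsilon/2,1/2]$. The distribution $q=(m,m,\frac{1-2m}{K-2},\dots,\frac{1-2m}{K-2})$ has largest entry $m$. By Lemma A.1, $V(q)$ is approached by scores with $s_1=s_2=\max_ks_k$. Let $p$ be obtained from $q$ by moving mass $\varepsilon/2$ from class 2 to class 1. These scores have the same risk at $p$ as at $q$. So $\delta_K(\varepsilon)\le V(q)-V(p)=H(m,\varepsilon)$. ∎

This decides the cases that APS could not cover:

- $\psi(t)=-t$ with $\varphi(t)=|t|^a/a$ or $t_+^a/a$, for $1<a<2$, where we put $b=a/(a-1)$;
- $\psi(t)=-t^a/a$ with $\varphi(t)=t$ on $[0,\infty)$, for $1/2<a<1$, where we put $b=1/(1-a)$.

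In each case $U(x)$ is a negative multiple of $x^b$ with $b>2$. Then $H$ increases with $m$, so $\delta_\infty(\varepsilon)=H(\varepsilon/2,\varepsilon)$ is a constant multiple of $\varepsilon^b$. Since $\delta_{\rm binary}(\varepsilon)$ has order $\varepsilon^2$, the reduction fails throughout these ranges.

## 6 Conclusion

We have shown that the prices of optimal scores determine the maximum calibration function up to absolute constants. This let us characterize when the loss of Weston and Watkins has guarantees independent of $K$, settle the conjecture on the loss of Lee et al., and decide the remaining decoupled cases. The table lists some consequences for $K\ge3$.

| Loss | $\varphi$ | $\delta_K(\varepsilon)$ |
|---|---|---|
| $L^{\rm WW}$ | logistic or exponential | equal to $\delta_{\rm binary}(\varepsilon)$ |
| $L^{\rm WW}$ | squared hinge | of order $\varepsilon^2/K$ for $\varepsilon\le1/100$ |
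| $L^{\rm LLW}$ | logistic | at least $2\delta_{\rm binary}(\varepsilon/2)$ |
| $L^{\rm LLW}$ | hinge | known exactly, and at least $\max\{\varepsilon,K\varepsilon^2/(1+\varepsilon)\}$ |

Several questions remain. We have not optimized the constants in Theorems 5.3 and 5.7. For finite $K$, the two bounds of Theorem 5.3 may differ by more than constants when $\varphi'$ is not log-concave on $[0,\infty)$. Theorem 4.2 also applies to coupled losses and to the losses of Beijbom et al. (2014) whenever they satisfy Assumption 1, but among these we have estimated $\lambda_K$ only for logistic regression and $L^{\rm WW}$. Cost-sensitive problems and restricted hypothesis classes are not treated.

## A Proofs

Call a score $s$ *aligned* with $p$ if $p_k\ge p_l$ implies $s_k\ge s_l$. Equally probable classes then have equal scores, and hence equal losses. The next lemma is the swapping and averaging argument used by APS.

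**Lemma A.1.** Under Assumption 1(a) and (b), for all $s\in\mathcal S$ and $p\in\Delta$ there is a score $s'$ aligned with $p$ such that $R(s',p)\le R(s,p)$.

*Proof.* If $p_k>p_l$ and $s_k<s_l$, exchanging the two scores changes the risk by $(p_k-p_l)(L(s,l)-L(s,k))\le0$. Finitely many exchanges remove all such pairs. Now average the resulting score over the permutations that fix $p$. The average is aligned, and by symmetry and convexity its risk is no larger. ∎

To prove Theorem 4.2 we integrate the derivative of $V$ along a path. In the binary case, this way of expressing regret is familiar from the theory of proper losses (Reid and Williamson, 2009).

*Proof of Theorem 4.2.* The first inequality holds because $\lambda_K$ is non-negative and non-decreasing.

**The path.** Fix $p\in\Delta^\circ$ and a class $j$ with $\gamma=\max_kp_k-p_j>0$. Given a level $c$, cap the other probabilities at $c$ and move the removed mass to $j$:
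$$q_k=\min\{p_k,c\}\quad(k\ne j),\qquad q_j=p_j+\sum_{k\ne j}(p_k-c)_+.$$
The quantity $\tau=c-q_j$ is continuous, piecewise linear and strictly increasing in $c$. It is negative at $c=p_j$ and equals $\gamma$ at $c=\max_kp_k$. Using it as the parameter, we obtain a piecewise linear path $q(\tau)\in\Delta^\circ$, for $0\le\tau\le\gamma$, with
$$q(\gamma)=p,\qquad\max_kq_k(\tau)-q_j(\tau)=\tau.$$
Outside finitely many values of $\tau$,
$$q'(\tau)=\frac1{n+1}\sum_{k\in T}(e_k-e_j).$$
Here the $e_k$ are the unit vectors, $T=\{k:p_k>c\}$ is the set of most probable classes under $q(\tau)$, and $n=|T|\ge1$.

**The lower bound.** The function $V(q(\cdot))$ is Lipschitz, because $V$ is concave and the path is a compact subset of $\Delta^\circ$. Take $\tau\in(0,\gamma)$ at which both this function and $q$ are differentiable. Let $s^\tau$ be a minimizer aligned with $q(\tau)$, and let $i\in T$. Then $(q(\tau),s^\tau,i,j)$ is a $\tau$-witness.

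The non-negative function $E(s^\tau,q(\cdot))$ vanishes at $\tau$, so its derivative there is zero. Therefore
$$\frac d{d\tau}V(q(\tau))=-\frac n{n+1}\big(L(s^\tau,j)-L(s^\tau,i)\big)\le-\frac12\lambda_K(\tau).$$

Now let $s$ be any score with $s_j=\max_ks_k$. By Assumption 1(b), moving mass to $j$ does not increase its risk. Hence
$$E(s,p)\ge R(s,q(0))-V(p)\ge V(q(0))-V(q(\gamma))\ge\frac12\int_0^\gamma\lambda_K.$$
This proves the lower bound for $p\in\Delta^\circ$.

For general $p\in\Delta$ with $\max_kp_k-p_j\ge\varepsilon$, apply it to $(1-\alpha)p+\alpha\bar p$, where $\bar p$ is uniform. Convexity of $E(s,\cdot)$ gives
$$\frac12\int_0^{(1-\alpha)\varepsilon}\lambda_K\le(1-\alpha)E(s,p)+\alpha E(s,\bar p),$$
and we let $\alpha\to0$.

**The upper bound.** Let $(p,s,i,j)$ be an $\varepsilon$-witness with price $\ell$, and put $\gamma=p_i-p_j$. Form the path above, let $q=q(0)$, and let $s^0$ be a minimizer aligned with $q$.

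Every class on which $p$ and $q$ differ is most probable under $q$. This includes $i$ and $j$. So $s^0_j=\max_ks^0_k$, and
$$R(s^0,p)=R(s^0,q)=V(q).$$
Passing from $p$ to $q$ moves mass at most $\gamma$ to class $j$. Also $L(s,j)-L(s,k)\le\ell$ for all $k$, since $s_i$ is the largest score. Therefore
$$E(s^0,p)=V(q)-V(p)\le R(s,q)-R(s,p)\le\gamma\ell.$$
Finally, let $p'=q+\frac\varepsilon\gamma(p-q)$, so that $p'_i-p'_j=\varepsilon$. Since $E(s^0,q)=0$, convexity gives
$$\delta_K(\varepsilon)\le E(s^0,p')\le\varepsilon\ell.$$
Taking the infimum over witnesses proves the upper bound.

**The binary case.** Let $G(\tau)=V(p^0)-V(p^\tau)$, a convex function on $[-1,1]$. If $s$ is optimal for $p^\gamma$, then $\frac12(L(s,2)-L(s,1))$ is a subgradient of $G$ at $\gamma$. By symmetry, every $\tau$-witness therefore has price at least $2G'_-(\tau)$. Integrating gives $G(\varepsilon)\le\frac12\int_0^\varepsilon\lambda_2$.

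A minimizer aligned with $p^0$ has equal coordinates, so its risk at $p^\varepsilon$ is $V(p^0)$. This gives $\delta_2(\varepsilon)\le G(\varepsilon)$. Combining these facts with the lower bound,
$$\delta_{\rm binary}(\varepsilon)\le\frac12\int_0^\varepsilon\lambda_2\le\delta_2(\varepsilon)\le\delta_{\rm binary}(\varepsilon).\qquad∎$$
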